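\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{On the admissible and minimax estimation of ordered scale parameters based on doubly type-II censored samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly type-II censored samples are observed from $k\ge2$ exponential populations with unknown locations and ordered scale parameters. For $k=2$, Bajpai and Patra found Stein type and generalized Bayes estimators that dominate the best affine equivariant estimator (BAEE). Those for the smaller scale are themselves inadmissible. For every $k$ and each of the $k$ scale parameters, we construct an explicit stepwise generalized Bayes estimator and prove that it is admissible among all estimators. The loss is a general bowl-shaped function, not necessarily convex. The estimator is also minimax and dominates the BAEE in two settings: under arbitrary double censoring when lifetimes are nonnegative, and for arbitrary real locations when there is no left censoring. Dominance follows from a new class of improved estimators, one version of which needs neither condition. Formulas are given for the quadratic, entropy and symmetric losses, and other life testing schemes are covered.

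\medskip
\noindent\textbf{Keywords}: Doubly type-II censored sample, Order restriction, Admissibility, Minimaxity, Generalized Bayes estimator, Bowl-shaped loss function.
\end{abstract}

\section{Introduction}

In a life test the earliest failures may go unrecorded, and the test is often stopped before the last units fail. The remaining order statistics form a doubly type-II censored sample. For exponential lifetimes with unknown location, the best affine equivariant estimator (BAEE) of the scale is inadmissible. For complete samples this was shown by Arnold \cite{arnold}, in analogy with Stein \cite{stein}, and Brewster \cite{brewster} gave a smoother improvement. Elfessi \cite{elfessi} and Madi \cite{madi} treated doubly censored samples. See \cite{kourouklis} for recent results on scale mixtures.

An ordering of several scale parameters is a second source of improvement; see \cite{vms,misra,bobotas,pkp,garg}. The usual tools are those of Brewster and Zidek \cite{bz} and the integral expression of risk difference (IERD) of Kubokawa \cite{kubokawa}. Kubokawa and Saleh \cite{ks} applied IERD to the smallest of $k$ parameters, and Iliopoulos \cite{ilio} considered a parameter restricted from both sides. The work closest to ours is that of Bajpai and Patra \cite{bp} on two doubly censored samples. They obtained truncated estimators which use the smallest observed lifetimes, and generalized Bayes estimators which do not. Mondal \cite{mondal} gave parallel results for powers of the scales.

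These results prove that the BAEE can be improved, but they do not give an improvement that is itself admissible. Admissibility has been studied for two ordered translation parameters with no further unknowns \cite{bc,cs}, and for the Brewster--Zidek estimator of a single normal variance \cite{proskin}. We know of no explicit admissible estimator that dominates the BAEE of an ordered exponential scale when the locations are unknown, even for two complete samples and quadratic loss. Theorem \ref{main} provides one for each of $k$ ordered scales.

Let population $\Pi_i$, $i=1,\dots,k$, $k\ge2$, have density $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$. From independent samples of sizes $n_i$ we observe $X_{i(a_i)}\le\dots\le X_{i(b_i)}$, where $1\le a_i<b_i\le n_i$. Put
\[
m_i=b_i-a_i,\qquad r_i=n_i-a_i+1,\qquad b=\sum_{i=1}^k(m_i+a_i),
\]
\[
X_i=X_{i(a_i)},\qquad V_i=\sum_{l=a_i}^{b_i}(X_{i(l)}-X_i)+(n_i-b_i)(X_{i(b_i)}-X_i).
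\]
These $2k$ statistics are sufficient and independent \cite{elfessi}. We have $V_i/\sigma_i\sim Gamma(m_i,1)$, and $Z_i=(X_i-\mu_i)/\sigma_i$ has density proportional to $h_{i,a_i}$, where
\[
h_{i,d}(x)=(1-e^{-x})^{d-1}e^{-r_ix}\,1\{x>0\}.
\]
For $I\subseteq\{1,\dots,k\}$ consider the parameter spaces
\[
\Theta=\{\theta:\mu_i\in\mathbb R,\ 0<\sigma_1\le\dots\le\sigma_k\},\qquad
\Theta_I=\{\theta\in\Theta:\mu_i\ge0\text{ for all }i\in I\}.
\]
For $k=2$, the space $\Theta=\Theta_\emptyset$ is that of \cite{bp}. The condition $\mu_i\ge0$ says that lifetimes in $\Pi_i$ are nonnegative.

Fix $j$, and write $m=m_j$, $V=V_j$ and $T=V/\sigma_j$. Let $g_N$, $G_N$ and $\bar G_N$ be the density, distribution function and survival function of $Gamma(N,1)$, and let $g=g_m$. Estimators of $\sigma_j$ are positive and may be randomized. The risk is $R(\theta,\delta)=E_\theta L(\delta/\sigma_j)$. Throughout, the loss satisfies the following conditions.
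\begin{itemize}
\item[(L1)] $L$ is locally absolutely continuous on $(0,\infty)$ and $L(1)=0$. Moreover $L'<0$ a.e.\ on $(0,1)$ and $L'>0$ a.e.\ on $(1,\infty)$.
\item[(L2)] $t|L'(t)|\le C\omega(t)$, where $\omega(t)=t^{-\gamma}+t^{\gamma'}$ with $0<\gamma<m$ and $\gamma'>0$.
\item[(L3)] The equation $E[TL'(cT)]=0$ has a root $c_0>0$.
\end{itemize}
The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. Integrating (L2) gives $L\le C\omega$. The BAEE is $\delta_0=c_0V$, and its risk is the constant $R_0=EL(c_0T)$.

\begin{example}
The quadratic loss $L_1(t)=(t-1)^2$ has $c_0=1/(m+1)$. The entropy loss $L_2(t)=t-\ln t-1$ has $c_0=1/m$. For $m\ge2$ the symmetric loss $L_3(t)=t+1/t-2$ has $c_0=1/\sqrt{m(m-1)}$. The conditions also hold for $|t-1|$, for $(\ln t)^2$ and for the bounded loss $1-te^{1-t}$.
\end{example}

Call a positive function $\psi$ on $(0,\infty)$ \emph{g-concave} if $\ln\psi(e^x)$ is concave in $x$. We use three standard facts.
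\begin{itemize}
\item[(F1)] If $\psi$ is g-concave and $\alpha>1$, then $\psi(\alpha t)/\psi(t)$ is nonincreasing in $t$.
\item[(F2)] If $\psi$ is g-concave, so are $\int_0^t\psi(s)\,ds/s$ and $\int_t^\infty\psi(s)\,ds/s$, when finite \cite{prekopa}.
\item[(F3)] If $\psi_1>0$ and $\psi_2/\psi_1$ is monotone, then $\int_0^t\psi_2\big/\int_0^t\psi_1$ and $\int_t^\infty\psi_2\big/\int_t^\infty\psi_1$ are monotone in the same direction.
\end{itemize}
A \emph{weight} is a measurable function $\psi\ge0$ bounded by a polynomial. For a weight define
\[
H_\psi(c)=\int_0^\infty tL'(ct)g(t)\psi(t)\,dt=\frac{d}{dc}\int_0^\infty L(ct)g(t)\psi(t)\,dt .
\]
The first lemma is the familiar sign change argument of \cite{bz,kubokawa}.

\begin{lemma}\label{sign}
Let $\psi$ be a g-concave weight and let $\tilde\psi$ be any weight.
\begin{enumerate}
\item[(i)] $H_\psi$ has a unique zero $c[\psi]\in(0,\infty)$. It is negative to the left of this zero and positive to the right.
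\item[(ii)] If $\tilde\psi/\psi$ is nondecreasing and $H_\psi(c)\ge0$, then $H_{\tilde\psi}(c)\ge0$. If $\tilde\psi/\psi$ is nonincreasing and $H_\psi(c)\le0$, then $H_{\tilde\psi}(c)\le0$. Both conclusions are strict if the ratio is not constant.
\end{enumerate}
In particular, $c[\tilde\psi]\le c[\psi]$ if $\tilde\psi$ is g-concave and $\tilde\psi/\psi$ is nondecreasing.
\end{lemma}

\begin{proof}
(i) Let $f=g\psi$ and
\begin{equation}\label{Phi}
\Phi_f(c)=\frac{c^2H_\psi(c)}{f(1/c)}=\int_0^\infty sL'(s)\frac{f(s/c)}{f(1/c)}\,ds .
\end{equation}
This function is continuous by dominated convergence. Since $\ln f(e^x)$ is strictly concave, the ratio in the integrand increases with $c$ for $s>1$ and decreases for $s<1$. Hence the integrand is strictly increasing in $c$ for almost every $s$.

As $c\downarrow0$, the ratio tends to $0$ for $s>1$ and to $\infty$ for $s<1$. So $\Phi_f(0+)=-\infty$. As $c\uparrow\infty$, the ratio tends to $s^{m-1+\alpha}$, where $\alpha$ is the slope of $\ln\psi(e^x)$ at $-\infty$. Here $\alpha\in[0,\infty]$, because $\psi$ is bounded near zero. By monotone convergence,
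\[
\Phi_f(\infty)\ge\int_0^\infty s^mL'(s)\,ds=\Phi_g(\infty)>\Phi_g(c_0)=0 .
\]

(ii) With $\varrho=\tilde\psi/\psi$ we have
\[
H_{\tilde\psi}(c)-\varrho(1/c)H_\psi(c)=\int_0^\infty tL'(ct)\{\varrho(t)-\varrho(1/c)\}g(t)\psi(t)\,dt,
\]
and the integrand has constant sign.
\end{proof}

Write $\beta_N=c[t^N]$. Then $\beta_0=c_0$, and $\beta_N$ is strictly decreasing in $N$. A change of variable gives
\begin{equation}\label{beta}
c[t^Ne^{-wt}]=(1+w)\beta_N,\qquad w\ge0 .
\end{equation}

The second lemma shows that a random nonnegative location can imitate a larger scale. It rests on the self-decomposability of the exponential law; see \cite{gl}.

\begin{lemma}\label{self}
For $0<\sigma\le\sigma'$ there is a distribution $Q_i(\sigma,\sigma')$ on $[0,\infty)$, measurable in $(\sigma,\sigma')$, with the following property. If $\mu\sim Q_i(\sigma,\sigma')$ is independent of $Z_i$, then $\mu+\sigma Z_i$ has the distribution of $\sigma'Z_i$.
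\end{lemma}

\begin{proof}
By independence of exponential spacings, $Z_i$ is distributed as $\sum_{l=r_i}^{r_i+a_i-1}e_l/l$, where the $e_l$ are independent standard exponential variables. Take $\mu=\sigma'\sum_l\iota_le_l'/l$, with further standard exponential variables $e_l'$ and Bernoulli variables $\iota_l$ of mean $1-\sigma/\sigma'$, all independent. The Laplace transform of $\sigma'\iota_le'_l$ is $(1+\sigma u)/(1+\sigma'u)$. Hence $\sigma'\iota_le_l'+\sigma e_l$ is distributed as $\sigma'e_l$.
\end{proof}

The third lemma shows that the restrictions do not lower the minimax risk. The argument goes back to \cite{gs}; see \cite{ms} for general results of this kind.

\begin{lemma}\label{minimax}
The minimax risk on every $\Theta_I$ equals $R_0$.
\end{lemma}

\begin{proof}
Let $N>N'>1$, and let $\ln\sigma_j$ be uniform on $[-\ln N,\ln N]$. Take $\sigma_i=1/N$ for $i<j$ and $\sigma_i=N$ for $i>j$. Take $\mu_i=0$ for $i\ne j$ and $\mu_j\sim Q_j(\sigma_j,N)$. Then only $V$ carries information on $\sigma_j$, and the Bayes risk is
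\[
\frac1{2\ln N}\int_0^\infty\Big\{\inf_c\int_{v/N}^{vN}L(ct)g(t)\,dt\Big\}\frac{dv}v
\ \ge\ \frac{\ln(N/N')}{\ln N}\,\inf_c\int_{1/N'}^{N'}L(ct)g(t)\,dt .
\]
Let $N\to\infty$ and then $N'\to\infty$. Apply Fatou's lemma along near minimizers that converge in $[0,\infty]$. This bounds the minimax risk below by $\min\{R_0,L(0+),L(\infty)\}$. If $L(0+)$ or $L(\infty)$ is finite, it is a limit of $EL(cT)$ and so is at least $R_0$. Finally, $\delta_0$ attains $R_0$.
\end{proof}

The paper is arranged as follows. Section \ref{sec2} gives a class of estimators that dominate the BAEE and selects one member of it. Section \ref{sec3} proves that this member is admissible and computes it for special losses. Section \ref{sec4} treats other sampling schemes, and Section \ref{sec5} states what remains open.

\section{Improved estimation of $\sigma_j$}\label{sec2}

Let $J=\{i:X_i>0\}$. We collect the statistics that bound $\sigma_j$ from above in a vector $Y$, and those that bound it from below in a sum $W$:
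\[
Y=\big((V_i)_{i>j},\,(X_i)_{i\in J,\,i\ge j}\big),\qquad W=\sum_{i<j}V_i,\qquad M=\sum_{i<j}m_i .
\]
Write $|Y|$ for the sum of the coordinates of $Y$. Consider the estimators
\begin{equation}\label{class}
\delta_\phi=V\phi(Y/V,\,W/V,\,1/V).
\end{equation}
The positive measurable function $\phi(y,w,z)$ may also depend on $J$ and on $X_1,\dots,X_{j-1}$. We suppress this in the notation.

\subsection{A class of improved estimators of $\sigma_j$}

For each $i\ge j$ choose $d_i\in\{1,a_i\}$, and put $I(d)=\{i\ge j:d_i>1\}$. The choice $d_i\equiv1$ gives $\Theta_{I(d)}=\Theta$ under any censoring. For $y=((v_i),(x_i))$ define
\begin{equation}\label{A}
p(y)=\prod_{i>j}v_i^{m_i}e^{-v_i}\prod_{i\in J,\,i\ge j}x_ih_{i,d_i}(x_i),\qquad
A_y(t)=\int_0^tp(sy)\,\frac{ds}s .
\end{equation}
If $Y$ is empty, set $A_y\equiv1$. Since $x/(e^x-1)$ is decreasing, $1-e^{-x}$ is g-concave. By (F2), $A_y$ is a bounded g-concave weight. Also $A_{\alpha y}(t)=A_y(\alpha t)$.

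Let $\mathcal M_N$ be the set of positive nondecreasing functions $\psi$ for which $\psi(t)/t^N$ is nonincreasing. With $N_1=\sum_{i>j}m_i+\sum_{i\ge j}a_i$, the function $p(sy)/s^{N_1}$ is nonincreasing in $s$. By (F3), $A_y\in\mathcal M_{N_1}\subseteq\mathcal M_b$. Define two boundary functions
\[
\phi_-(y)=c[A_y],\qquad \phi_+(w)=c[\bar G_M(w\,\cdot)],
\]
with $\phi_+=c_0$ if $j=1$. Lemma \ref{sign} gives $\beta_b\le\phi_-\le c_0\le\phi_+$.

\begin{lemma}\label{mlr}
Let $\theta\in\Theta_{I(d)}$ and suppose that $Y$ is not empty. Let $p_\theta$ be the conditional density of $Y/\sigma_j$ given $J$, with respect to $\prod_l dy_l/y_l$. Then $p_\theta(sy)/p(sy)$ is nondecreasing in $s$. If $\sigma_j<\sigma_k$, it is strictly increasing wherever it is positive.
\end{lemma}

\begin{proof}
Given $J$, the coordinates are independent. Put $\eta=\sigma_j/\sigma_i\le1$ and $\rho=\mu_i/\sigma_i$. Up to constants, $V_i$ contributes the factor $e^{(1-\eta)v}$ to the ratio, and $X_i$ contributes
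\[
e^{r_i(1-\eta)x}\,\frac{(1-e^{\rho-\eta x})^{a_i-1}}{(1-e^{-x})^{d_i-1}}\,1\{\eta x>\rho\},\qquad x>0 .
\]
If $d_i=1$, this is nondecreasing for every $\rho$. Otherwise $d_i=a_i$ and $\rho\ge0$. For $\eta x>\rho$ we then have
\[
\frac d{dx}\ln\frac{1-e^{\rho-\eta x}}{1-e^{-x}}=\frac\eta{e^{\eta x-\rho}-1}-\frac1{e^x-1}\ge\frac\eta{e^{\eta x}-1}-\frac1{e^x-1}\ge0 .
\]
If $\sigma_j<\sigma_k$, the factor from $V_k$ is strictly increasing.
\end{proof}

The next theorem is a two-sided, multivariate form of Kubokawa's condition \cite{kubokawa}. Its proof integrates the risk difference over the levels of $\phi$.

\begin{theorem}\label{dom}
Suppose that
\begin{enumerate}
\item[(i)] $\phi(\alpha y,w,z)$ is nondecreasing in each of $\alpha$, $w$ and $z$;
\item[(ii)] $\phi_-(y)\le\phi(y,w,z)\le\phi_+(w)$.
\end{enumerate}
Then $R(\theta,\delta_\phi)\le R_0$ for all $\theta\in\Theta_{I(d)}$. The inequality is strict if $\sigma_j<\sigma_k$ and $P_\theta(\phi<c_0)>0$. It is also strict if $\sigma_1<\sigma_j$ and $P_\theta(\phi>c_0)>0$.
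\end{theorem}

\begin{proof}
Put
\[
D_-(u)=E_\theta[TL'(uT)1\{\phi<u\}],\qquad D_+(u)=E_\theta[TL'(uT)1\{\phi>u\}].
\]
For $N>c_0$, Fubini's theorem and (L2) give
\begin{equation}\label{level}
R_0-R(\theta,\delta_{\min(\phi,N)})=\int_{\beta_b}^{c_0}D_-(u)\,du-\int_{c_0}^ND_+(u)\,du .
\end{equation}
We show that $D_-(u)\ge0$ for $u<c_0$ and that $D_+(u)\le0$ for $u>c_0$.

\emph{Levels $u<c_0$.} Condition on $J$, $X_1,\dots,X_{j-1}$, $W$ and $y=Y/|Y|$. We may assume that $Y$ is not empty, since otherwise $\phi\ge c_0$. The variable $|Y|/\sigma_j$ is independent of $T$ and has density proportional to $p_\theta(sy)/s$. Let $F$ be its distribution function. By Lemma \ref{mlr} and (F3), $F/A_y$ is nondecreasing. Define
\[
q(t)=\sup\Big\{\alpha>0:\phi\Big(\alpha y,\frac W{\sigma_jt},\frac1{\sigma_jt}\Big)<u\Big\},\qquad \bar q=\sup_tq(t),
\]
with $\sup\emptyset=0$. By (i), $q$ is nondecreasing, and the conditional probability of $\{\phi<u\}$ given $T=t$ is $F(tq(t))$. If $\bar q=0$, this probability vanishes.

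Suppose that $\bar q>0$. For $\alpha<\bar q$, condition (ii) gives $\phi_-(\alpha y)<u$, that is, $H_{A_{\alpha y}}(u)>0$. Let $\alpha\uparrow\bar q$. If $\bar q$ were infinite, we would obtain $H_1(u)\ge0$, which is false for $u<c_0$. So $\bar q<\infty$ and $H_{A_{\bar qy}}(u)\ge0$. Where $q(t)>0$, write
\[
\frac{F(tq(t))}{A_y(t\bar q)}=\frac{F(tq(t))}{A_y(tq(t))}\cdot\frac{A_y(tq(t))}{A_y(t\bar q)} .
\]
The first factor is nondecreasing in $t$. So is the second, because for $\alpha\le\bar q$ the ratio $A_y(t\alpha)/A_y(t\bar q)$ is nondecreasing in $\alpha$ and, by (F1), in $t$. By Lemma \ref{sign}(ii), the conditional contribution to $D_-(u)$ is nonnegative. If $\sigma_j<\sigma_k$, the first factor is strictly increasing for large $t$, and the contribution is positive.

\emph{Levels $u>c_0$.} We may assume that $j>1$. Condition on $J$, $X_1,\dots,X_{j-1}$, $Y$ and the ratios $V_i/W$, $i<j$. Then $W/\sigma_j$ is gamma distributed with shape $M$ and rate
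\[
\lambda_0=\sum_{i<j}\frac{V_i}W\,\frac{\sigma_j}{\sigma_i}\ge1 .
\]
Now define
\[
q(t)=\inf\Big\{w>0:\phi\Big(\frac Y{\sigma_jt},w,\frac1{\sigma_jt}\Big)>u\Big\},\qquad \underline q=\inf_tq(t),
\]
with $\inf\emptyset=\infty$. Again $q$ is nondecreasing. The conditional probability of $\{\phi>u\}$ given $T=t$ is $\bar G_M(\lambda_0tq(t))$, which vanishes if $\underline q=\infty$.

Suppose that $\underline q<\infty$. For $w>\underline q$, condition (ii) gives $\phi_+(w)>u$. Letting $w\downarrow\underline q$, we get $H_{\bar G_M(\underline q\,\cdot)}(u)\le0$. Since $H_1(u)>0$, it follows that $\underline q>0$. For $\alpha\ge\underline q$, the ratio $\bar G_M(t\alpha)/\bar G_M(t\underline q)$ is nonincreasing in both $\alpha$ and $t$. Hence $\bar G_M(\lambda_0tq(t))/\bar G_M(t\underline q)$ is nonincreasing, and the conditional contribution to $D_+(u)$ is nonpositive. If $\sigma_1<\sigma_j$, then $\lambda_0>1$. The last ratio is then less than one and tends to one as $t\downarrow0$, so the contribution is negative.

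Let $N\to\infty$ in \eqref{level}. Fatou's lemma gives
\[
R_0-R(\theta,\delta_\phi)\ge\int_{\beta_b}^{c_0}D_-(u)\,du+\int_{c_0}^\infty|D_+(u)|\,du\ge0 .
\]
Under either strictness hypothesis, the corresponding integrand is positive for all $u$ near $c_0$.
\end{proof}

\begin{remark}\label{stein}
Take $d_i\equiv1$, and put
\[
N=\sum_{i>j}m_i+\#\{i\in J:i\ge j\},\qquad \ell(y)=\sum v_i+\sum r_ix_i .
\]
Then $p(ty)\propto t^Ne^{-t\ell(y)}$ and $A_y(t)\propto G_N(t\ell(y))$ as functions of $t$. By g-concavity, $p(ty)/A_y(t)$ is nonincreasing. So \eqref{beta} gives $\beta_N(1+\ell(y))\ge\phi_-(y)$. Similarly $\beta_M(1+w)\le\phi_+(w)$. The proof of dominance is unchanged if coordinates of $Y$ are discarded according to a rule depending on $J$.

For $k=2$, Theorem \ref{dom} therefore covers the Stein type estimators $\delta_{1S1}$, $\delta_{1S2}$, $\delta_{1S3}$, $\delta_{2S1}$, $\delta_{2S2}$ and the generalized Bayes estimators of \cite{bp}. It also shows, without convexity of $L$, that the double shrinkage estimator $\delta_{2S1}+\delta_{2S2}-\delta_0$ has risk at most $R_0$.
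\end{remark}

\begin{remark}\label{inad}
Let $j=1$, and keep the notation of Remark \ref{stein}. Given $J$ and $Y/V=y$, the density of $T$ is proportional to $g(t)p_\theta(ty)$. By Lemmas \ref{sign} and \ref{mlr}, the conditional risk of $cV$ is strictly increasing for $c>\beta_N(1+\ell(y))$, at every $\theta\in\Theta$. Truncation at this bound therefore improves any $\phi(y)$ that exceeds it with positive probability. This is the argument of Theorems 2.1, 2.3 and 2.5 of \cite{bp}, applied to every sign pattern.

Now let $k=2$. On $\{X_1<0<X_2\}$ the bound tends to $\beta_{m_2+1}$ as $y\to0$. On the same event, $\delta_{1S1}$, $\delta_{1S2}$, $\delta_{1S3}$ and the generalized Bayes estimator of \cite{bp} all have $\phi\ge\beta_{m_2}>\beta_{m_2+1}$. Hence all four are inadmissible on $\Theta$.
\end{remark}

\subsection{A stepwise generalized Bayes estimator}

From now on take $d_i=a_i$ in \eqref{A}, and write
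\[
I_j=\{i\ge j:a_i>1\}.
\]
Fix any $\kappa>0$. For $j>1$ define
\begin{equation}\label{B}
K(s)=\int_0^se^{-\kappa\lambda}\prod_{i\in J,\,i<j}\{\lambda h_{i,a_i}(\lambda X_i)\}\,d\lambda,\qquad
B_{w,z}(t)=\int_t^\infty s^{M-1}e^{-sw}K(sz)\,ds .
\end{equation}
If $J$ contains no $i<j$, we take $K\equiv1$ instead. If $j=1$, set $B_{w,z}\equiv1$. By (F2), $K$ and $B_{w,z}$ are bounded g-concave weights. The proposed estimator is
\begin{equation}\label{star}
\delta^*=\delta_{\phi^*},\qquad \phi^*(y,w,z)=c[A_yB_{w,z}].
\end{equation}
Equivalently, $\delta^*$ is the unique minimizer over $\delta>0$ of
\begin{equation}\label{post}
\int_0^\infty L(\delta\tau)\,\tau^{m-1}e^{-\tau V}A_Y(\tau)B_{W,1}(\tau)\,d\tau .
\end{equation}
In Section \ref{sec3} we identify \eqref{post} as a posterior risk, with one prior for each value of $J$. For $j=1$ the estimator is scale equivariant and does not involve $\kappa$.

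\begin{lemma}\label{bounds}
The function $t\mapsto e^{wt}A_y(t)B_{w,z}(t)$ belongs to $\mathcal M_b$. Consequently
\[
\beta_b(V+W)\le\delta^*\le c_0(V+W),
\]
and $\delta^*$ has bounded risk on $\Theta$.
\end{lemma}

\begin{proof}
We know that $A_y\in\mathcal M_{N_1}$, which settles the first claim for $j=1$. For $j>1$, the same argument gives $K\in\mathcal M_{1+\sum_{i<j}a_i}$. Thus $s^{M-1}K(sz)$ belongs to $\mathcal M_{N_2}$, where $N_2=M+\sum_{i<j}a_i$. This class is closed under shifts $t\mapsto t+s$ with $s>0$, and under positive mixtures. Therefore
\[
e^{wt}B_{w,z}(t)=\int_0^\infty(t+s)^{M-1}K((t+s)z)e^{-sw}\,ds
\]
belongs to $\mathcal M_{N_2}$. The first claim follows from $N_1+N_2\le b$.

Lemma \ref{sign} and \eqref{beta} now give the bounds on $\delta^*$. Hence $\beta_bT\le\delta^*/\sigma_j\le c_0\sum_{i\le j}V_i/\sigma_i$, and (L2) bounds the risk.
\end{proof}

\begin{theorem}\label{stardom}
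For all $\theta\in\Theta_{I_j}$ we have $R(\theta,\delta^*)\le R_0$, with strict inequality whenever $\sigma_1<\sigma_k$.
\end{theorem}

\begin{proof}
Let $\alpha\ge1$, $w'\ge w$ and $z'\ge z$. By (F1), the functions $A_{\alpha y}/A_y$ and $e^{-s(w'-w)}K(sz')/K(sz)$ are nonincreasing. By (F3), so is $B_{w',z'}/B_{w,z}$. Lemma \ref{sign} then gives condition (i) of Theorem \ref{dom}.

Since $B_{w,z}$ is nonincreasing, $\phi^*\ge\phi_-$. For $j=1$ we have $\phi^*=\phi_-\le c_0$. For $j>1$, both $A_y$ and $K$ are nondecreasing, so $A_y(t)B_{w,z}(t)/\bar G_M(wt)$ is nondecreasing by (F3). Thus $\phi^*\le\phi_+$, and condition (ii) holds.

If $\sigma_1<\sigma_j$, then $P_\theta(\phi^*>c_0)>0$ because $\phi^*\ge\beta_b(1+w)$. Suppose instead that $\sigma_j<\sigma_k$. Then $Y$ is not empty, so $A_y$ is strictly increasing and $H_{A_y}(c_0)>0$. For $j=1$ this means $\phi^*<c_0$. For $j>1$, the ratio $B_{w,z}(t)/B_{w,z}(0)$ tends boundedly to one as $w\downarrow0$. Hence, given the other statistics, $\phi^*<c_0$ for all small $W$. In both cases $P_\theta(\phi^*<c_0)>0$.
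\end{proof}

\section{Admissible estimation of $\sigma_j$}\label{sec3}

We need a uniform bound on how much a reweighting of the posterior can favour an action other than the Bayes action.

\begin{lemma}\label{stab}
Let $U$ have a g-concave density $f\propto g\psi$, where $\psi\in\mathcal M_b$ is continuously differentiable. Let $c^*\in[\beta_b,c_0]$ satisfy $E[UL'(c^*U)]=0$. For $c>0$ put
\[
\Lambda_c(u)=L(cu)-L(c^*u),\qquad \Delta=\min\{1,|c-c^*|\}.
\]
There are $\epsilon,C>0$, depending only on $L$, $\omega$, $m$ and $b$, such that
\begin{equation}\label{stabeq}
E[\xi(U)^2\Lambda_c(U)]\ge\epsilon\,\xi_0^2\Delta^2-C\,E[(\xi(U)-\xi_0)^2\omega(U)]
\end{equation}
for every $c>0$, every bounded measurable function $\xi$ and every $\xi_0\ge0$.
\end{lemma}

\begin{proof}
Since $\psi\in\mathcal M_b$,
\begin{equation}\label{dens}
\epsilon\,g(u)\min(1,u^b)\le f(u)\le Cg(u)\max(1,u^b).
\end{equation}
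In particular $E\omega(U)\le C$. We claim that for each $c$ there is a function $\tilde\Lambda\le\Lambda_c$ with
\begin{equation}\label{claim}
|\tilde\Lambda|\le C\Delta\omega,\qquad E\tilde\Lambda(U)\ge\epsilon\Delta^2 .
\end{equation}

First take $N$ with $[\beta_b,c_0]\subset(1/N,N)$, and let $c\in[1/N,N]$. For now, constants may depend on $N$. With $\Phi_f$ the integral in \eqref{Phi},
\begin{equation}\label{deriv}
\frac d{dc}EL(cU)=c^{-2}f(1/c)\Phi_f(c),\qquad \Phi_f(c^*)=0 .
\end{equation}
By g-concavity, the integrand of $\Phi_f$ is nondecreasing in $c$. Also $uf'(u)/f(u)$ lies between $m-1-u$ and $m-1-u+b$. Hence, for $s\ge s_0=1+N(b+1)$,
\[
c\,\frac\partial{\partial c}\ln\frac{f(s/c)}{f(1/c)}\ge\frac{s-1}c-b\ge1 .
\]
Keep only $s\in[s_0,s_0+1]$ in the increment of $\Phi_f$, and use \eqref{dens} and (L1). This gives $\Phi_f(c')-\Phi_f(c)\ge\epsilon(c'-c)$ for $1/N\le c<c'\le N$. Integrating \eqref{deriv} yields $E\Lambda_c(U)\ge\epsilon(c-c^*)^2$. By (L2), $|\Lambda_c|\le C|c-c^*|\omega$. So \eqref{claim} holds on $[1/N,N]$ with $\tilde\Lambda=\Lambda_c$.

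Apply this with one fixed value $N_0$. As $\Phi_f$ is nondecreasing on $(0,\infty)$, there is a uniform $\epsilon_0>0$ such that $E\Lambda_c(U)\ge2\epsilon_0$ for all $c\notin(1/N_0,N_0)$. By (L2) and \eqref{dens},
\[
E[L(NU)1\{U<1/N\}]\le CN^{-\gamma},\qquad E[L(U/N)1\{U>N\}]\le CN^{-\gamma'},
\]
with $C$ free of $N$. Fix $N\ge N_0$ so that both bounds are at most $\epsilon_0$. Then \eqref{claim} holds for the remaining $c$ with
\[
\tilde\Lambda(u)=\begin{cases}L(Nu)1\{u\ge1/N\}-L(c^*u),&c>N,\\ L(u/N)1\{u\le N\}-L(c^*u),&c<1/N.\end{cases}
\]

Finally let $D=E[(\xi-\xi_0)^2\omega]$. Expand $\xi^2$ about $\xi_0$ and use the Cauchy--Schwarz inequality:
\[
E[\xi^2\Lambda_c]\ge E[\xi^2\tilde\Lambda]\ge\epsilon\xi_0^2\Delta^2-C\xi_0\Delta\sqrt D-CD\ge\tfrac12\epsilon\xi_0^2\Delta^2-C'D .\qedhere
\]
\end{proof}

We now prove the main result. The proof combines the stepwise Bayes idea \cite{hsuan} with Blyth's method \cite{blyth}. The logarithmic cutoff is that of Brown and Hwang \cite{bh}, and the comparison of two posterior draws is in the spirit of Eaton \cite{eaton}. The point specific to this problem is that the cutoff need only act on two coordinates, whatever the value of $k$.

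\begin{theorem}\label{main}
Let $k\ge2$ and $1\le j\le k$, let the censoring be arbitrary, and let $L$ satisfy (L1)--(L3). Let $\delta^*$ be given by \eqref{star}.
\begin{enumerate}
\item[(i)] The estimator $\delta^*$ is admissible among all estimators of $\sigma_j$ on every $\Theta_I$, and in particular on $\Theta$.
\item[(ii)] If $I\supseteq I_j$, then $\delta^*$ is also minimax on $\Theta_I$ and dominates the BAEE there. Its risk is strictly less than $R_0$ whenever $\sigma_1<\sigma_k$.
\end{enumerate}
Part (ii) applies to nonnegative lifetimes under any double censoring. It applies to the whole of $\Theta$ when $a_j=\dots=a_k=1$.
\end{theorem}

\begin{proof}
Part (ii) follows from Theorem \ref{stardom} and Lemma \ref{minimax}.

For (i), suppose that $R(\theta,\delta)\le R(\theta,\delta^*)$ on $\Theta_I$. Both risks are bounded by Lemma \ref{bounds}. By sufficiency we may take $\delta$ to be a function of $\mathcal D$, which consists of the $X_i$, the $V_i$ and an independent uniform variable. Let
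\[
\Lambda=L(\delta/\sigma_j)-L(\delta^*/\sigma_j),
\]
and let $\Omega_J$ be the event that exactly the $X_i$ with $i\in J$ are positive. We show by downward induction on $J\supseteq I$ that $\delta=\delta^*$ Lebesgue almost everywhere on $\Omega_J$. The two risks are then equal on $\Theta_I$, which proves (i).

Fix $J\supseteq I$, and assume the assertion for all $J'\supsetneq J$. For $\theta\in\Theta_J$ the data lie almost surely in $\bigcup_{J'\supseteq J}\Omega_{J'}$. Hence
\begin{equation}\label{step}
E_\theta[\Lambda1_{\Omega_J}]\le0\qquad\text{for all }\theta\in\Theta_J .
\end{equation}

\emph{Step 1: the prior.} Introduce positive hyperparameters $\tau_1\le\tau_2\le\tau_3$ and $\lambda\le\tau_3$. Omit $\tau_1$ if $Y$ is empty, omit $\tau_3$ if $j=1$, and omit $\lambda$ if $J$ contains no $i<j$. Factors and constraints involving an omitted variable are dropped below. Set
\[
\sigma_i=1/\tau_1\ \ (i>j),\qquad \sigma_j=1/\tau_2,\qquad \sigma_i=1/\tau_3\ \ (i<j).
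\]
Give the locations the product of the following finite measures:
\[
Q_i(\sigma_i,1/\tau_1)\ \ (i\in J,\ i\ge j),\qquad Q_i(\sigma_i,1/\lambda)\ \ (i\in J,\ i<j),
\]
\[
\frac{e^{\mu}1\{\mu<0\}\,d\mu}{Ee^{-\sigma_iZ_i}}\ \ (i\notin J).
\]
All these parameter points lie in $\Theta_J$. For $i\notin J$, the resulting density of $X_i$ at $x<0$ is exactly $e^x$. Together with Lemma \ref{self}, this shows that the mixture of the $P_\theta$, restricted to $\Omega_J$, is a probability measure. Under it the statistics are independent, the $V_i$ keep their gamma laws, and
\[
\tau_1X_i\sim Z_i\ \ (i\in J,\ i\ge j),\qquad \lambda X_i\sim Z_i\ \ (i\in J,\ i<j),\qquad -X_i\sim Gamma(1,1)\ \ (i\notin J).
\]
In particular, $\tau_1Y$ has density proportional to $p$ with respect to $\prod_l dy_l/y_l$.

Give the hyperparameters the measure
\[
1\{\tau_1\le\tau_2\le\tau_3,\ \lambda\le\tau_3\}\,\frac{d\tau_1}{\tau_1}\frac{d\tau_2}{\tau_2}\frac{d\tau_3}{\tau_3}\,\kappa e^{-\kappa\lambda}\,d\lambda ,
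\]
and let $\mathbb P$ be the resulting $\sigma$-finite joint measure of the hyperparameters and $\mathcal D$. Integrate out $\lambda$. The posterior density of $(\tau_1,\tau_2,\tau_3)$ is then proportional to
\[
f_1(\tau_1)f_2(\tau_2)f_3(\tau_3)\,1\{\tau_1\le\tau_2\le\tau_3\},
\]
where the probability densities $f_l$ are given by
\[
f_1(s)\propto p(sY)/s,\qquad f_2(s)\propto s^{m-1}e^{-sV},\qquad f_3(s)\propto s^{M-1}e^{-sW}K(s).
\]
The marginal density of $\mathcal D$ is finite and positive almost everywhere on $\Omega_J$. Integrating out $\tau_1$ and $\tau_3$ shows that the posterior risk is proportional to \eqref{post}. Thus $\delta^*$ is the generalized Bayes rule on $\Omega_J$. By Lemma \ref{bounds}, the posterior law of $U=\tau_2(V+W)$ satisfies the hypotheses of Lemma \ref{stab}, with $c^*=\delta^*/(V+W)$.

\emph{Step 2: the cutoff.} If all three $\tau_l$ are present, let $\vartheta=(\ln\tau_1,\ln\tau_3)$. Otherwise let $\vartheta$ consist of the logarithms of the $\tau_l$ that are present. So $\vartheta$ has dimension one or two. For $n\ge2$ put
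\[
\chi_n(\vartheta)=\min\Big\{1,\Big(1-\frac{\ln\|\vartheta\|}{\ln n}\Big)_+\Big\}.
\]
Then $\chi_n\uparrow1$. The integral $\int\|\nabla\chi_n\|^2d\vartheta$ equals $2\pi/\ln n$ in dimension two and is at most $2/(\ln n)^2$ in dimension one. All the $\ln\tau_l$ are bounded on the support of $\chi_n^2\,d\mathbb P$, so this measure is finite. The risks are bounded, and \eqref{step} gives
\begin{equation}\label{neg}
\int\chi_n^2\Lambda\,d\mathbb P\le0,
\end{equation}
where the integral converges absolutely.

Extend $\mathbb P$ as follows. Given $\mathcal D$, draw $\tilde\tau_l\sim f_l$ independently of one another and of the hyperparameters, with no order constraint. Let $\tilde\vartheta$ be the corresponding vector, and define
\[
\xi_n=E[\chi_n(\vartheta)^2\mid\tau_2,\mathcal D]^{1/2},\qquad \xi_{0n}=E[\chi_n(\tilde\vartheta)^2\mid\mathcal D]^{1/2}.
\]
Apply Lemma \ref{stab} given $\mathcal D$, with $c=\delta/(V+W)$, $\xi=\xi_n$ and $\xi_0=\xi_{0n}$. Integrate and use \eqref{neg}. We obtain
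\begin{equation}\label{blyth}
\epsilon\int\xi_{0n}^2\min\Big\{1,\frac{(\delta-\delta^*)^2}{(V+W)^2}\Big\}d\mathbb P\le C\mathcal E_n,\qquad
\mathcal E_n=\int(\xi_n-\xi_{0n})^2\omega(U)\,d\mathbb P .
\end{equation}
Since $\xi_{0n}\uparrow1$, the induction step follows once we show that $\mathcal E_n\to0$.

\emph{Step 3: a coupling.} If all three $\tau_l$ are present, let $\mathcal A=\{\tilde\tau_1\le\tau_2\le\tilde\tau_3\}$. Otherwise let $\mathcal A=\emptyset$. Condition on $(\tau_2,\mathcal D)$. In the first case, the law of $\tilde\vartheta$ given $\mathcal A$ is the law of $\vartheta$, and $\vartheta$ is independent of $\mathcal A$. So in both cases the vector equal to $\tilde\vartheta$ on $\mathcal A$ and to $\vartheta$ off $\mathcal A$ has the law of $\vartheta$. The triangle inequality in conditional $L^2$ gives
\[
(\xi_n-\xi_{0n})^2\le E\big[\{\chi_n(\vartheta)-\chi_n(\tilde\vartheta)\}^21_{\mathcal A^c}\mid\tau_2,\mathcal D\big].
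\]
With $\zeta=\tilde\vartheta-\vartheta$, it follows that
\begin{equation}\label{couple}
\mathcal E_n\le\int\{\chi_n(\vartheta+\zeta)-\chi_n(\vartheta)\}^2\,1_{\mathcal A^c}\,\omega(U)\,d\mathbb P .
\end{equation}

\emph{Step 4: the bound on $\mathcal E_n$.} Put $U_1=\tau_1|Y|$, $U_2=\tau_2V$ and $U_3=\tau_3W$, with $U_3=0$ if $j=1$. Define $\tilde U_l$ in the same way from $\tilde\tau_l$. Each coordinate of $\zeta$ has the form $\ln\tilde U_l-\ln U_l$. Since $\tau_2\le\tau_3$,
\[
\omega(U)\le\Xi:=U_2^{-\gamma}+(U_2+U_3)^{\gamma'} .
\]
Given the hyperparameters, the pairs $(U_l,\tilde U_l)$ are independent and have the following laws.
\begin{itemize}
\item Given $y=Y/|Y|$, the variables $U_1$ and $\tilde U_1$ are independent, each with density proportional to $p(sy)/s$. Their joint law is free of the hyperparameters. Each is distributed as a sum of independent exponential variables, so its logarithm has moments of all orders.
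\item $U_2$ and $\tilde U_2$ are independent $Gamma(m,1)$ variables.
\item $U_3\sim Gamma(M,1)$. Given $\mathcal D$, the density of $\tilde U_3$ is proportional to $g_M(u)K(u/W)$. Since $K\in\mathcal M_b$, this density is at most $Cg_M(u)(1+u^b)$.
\end{itemize}
Hence the conditional law of $(\zeta,\Xi)$ is bounded above by a finite measure $\nu$ that does not depend on the hyperparameters. Because $\gamma<m$, this measure satisfies $\int(1+\|\zeta\|^3)\,\Xi\,d\nu<\infty$.

Insert this bound in \eqref{couple}. The integral over $\lambda$ is at most one. If all three $\tau_l$ are present, then on $\mathcal A^c$ the variable $\ln\tau_2$ lies in
\[
[\vartheta_1,\vartheta_2]\setminus[\vartheta_1+\zeta_1,\vartheta_2+\zeta_2].
\]
This set has length at most $2\|\zeta\|$, however long $[\vartheta_1,\vartheta_2]$ may be. Finally,
\[
\int\{\chi_n(\vartheta+\zeta)-\chi_n(\vartheta)\}^2d\vartheta\le\|\zeta\|^2\int\|\nabla\chi_n\|^2d\vartheta .
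\]
In every case, therefore,
\[
\mathcal E_n\le\int(\|\zeta\|^2+2\|\zeta\|^3)\,\Xi\,d\nu\ \int\|\nabla\chi_n\|^2d\vartheta\longrightarrow0 .
\]
By \eqref{blyth} and monotone convergence, $\delta=\delta^*$ almost everywhere on $\Omega_J$. This completes the induction.
\end{proof}

\begin{remark}\label{shift}
The origin plays no special role. Replacing $X_i$ by $X_i-x_i^0$ gives the same theorem for any known lower bounds $\mu_i\ge x_i^0$, $i\in I$. For $i\notin I$ the constant $x_i^0$ may be chosen freely.

Suppose that $k=2$ and $a_1=a_2=1$. On the event $\{X_1<x_1^0,\ X_2<x_2^0\}$, the shifted estimators of $\sigma_1$ and $\sigma_2$ equal the generalized Bayes estimators of \cite{bp}. Thus those estimators become admissible, and still dominate the BAEE on $\Theta$, after a change made only when some sample minimum exceeds an arbitrarily high threshold.
\end{remark}

\begin{remark}\label{need}
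For $j=1$ the condition $I\supseteq I_1$ in Theorem \ref{main}(ii) is necessary. Suppose that $a_i>1$. Take equal scales, $\mu_i<0$, and all other locations zero. Then $p_\theta(sy)/p(sy)$ is constant in $s$ when $X_i<0$, and strictly decreasing when $X_i>0$. Since $\phi^*=\phi_-$, in the proof of Theorem \ref{dom} we have $q\equiv\bar q$, and $H_{A_{\bar qy}}(u)=0$ whenever $\bar q>0$. Lemma \ref{sign}(ii) gives $D_-(u)\le0$, strictly for $u$ near $c_0$. By \eqref{level}, $R(\theta,\delta^*)>R_0$.
\end{remark}

\begin{remark}
Let $q>0$, and suppose that $t\mapsto L(t^q)$ satisfies (L1)--(L3). Compute $\delta^*$ for this loss. Then $(\delta^*)^q$ has the properties in Theorem \ref{main} for estimating $\sigma_j^q$ under $L(\delta/\sigma_j^q)$. For two complete samples, this is the estimation problem of \cite{mondal}.
\end{remark}

\subsection{Admissible estimators for special loss functions}

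Put
\[
\mathcal I(l)=\int_0^\infty\tau^{m+l-1}e^{-\tau V}A_Y(\tau)B_{W,1}(\tau)\,d\tau .
\]
By \eqref{post}, the estimator $\delta^*$ under $L_1$, $L_2$ and $L_3$ is, respectively,
\[
\frac{\mathcal I(1)}{\mathcal I(2)},\qquad \frac{\mathcal I(0)}{\mathcal I(1)},\qquad \Big\{\frac{\mathcal I(-1)}{\mathcal I(1)}\Big\}^{1/2}.
\]
For the smallest scale, without left censoring, these reduce to ratios of the $Beta(N,l)$ distribution function, which we denote by $\mathcal B_x(N,l)$.

\begin{corollary}\label{closed}
Let $a_1=\dots=a_k=1$ and $m=m_1$. Put
\[
S=\sum_{i=2}^kV_i+\sum_{i=1}^kr_i\max(X_i,0),\qquad N=\sum_{i=2}^km_i+\#\{i:X_i>0\},\qquad x=\frac S{V_1+S}.
\]
Under $L_1$, $L_2$ and (for $m\ge2$) $L_3$, respectively, the estimators
\[
\frac{V_1}{m+1}\,\frac{\mathcal B_x(N,m+1)}{\mathcal B_x(N,m+2)},\qquad
\frac{V_1}m\,\frac{\mathcal B_x(N,m)}{\mathcal B_x(N,m+1)},\qquad
\frac{V_1}{\sqrt{m(m-1)}}\Big\{\frac{\mathcal B_x(N,m-1)}{\mathcal B_x(N,m+1)}\Big\}^{1/2}
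\]
of $\sigma_1$ are admissible and minimax on $\Theta$, and they dominate the BAEE.
\end{corollary}

\begin{proof}
Here $A_Y(\tau)\propto G_N(\tau S)$. Use Theorem \ref{main} and the identity
\[
\int_0^\infty\tau^{l-1}e^{-\tau V_1}G_N(\tau S)\,d\tau=\Gamma(l)V_1^{-l}\,\mathcal B_x(N,l).\qedhere
\]
\end{proof}

\section{Special sampling schemes}\label{sec4}

The proofs use only the joint law of the sufficient statistics. In each scheme below that law has $a_i=1$, so $I_j=\emptyset$. Hence $\delta^*$ is admissible, is minimax and dominates the BAEE on the whole of $\Theta$, for every $j$. Corollary \ref{closed} applies with the stated values of $m_i$ and $r_i$.

\subsection{I.I.D. sample and type-II censoring}
If the first $b_i\ge2$ of $n_i$ failures are observed, then $m_i=b_i-1$ and $r_i=n_i$. Complete samples correspond to $b_i=n_i$; for $k=2$ this is the model of \cite{pkp}.

\subsection{Progressive type-II censoring}
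Suppose that $b_i\ge2$ failures $X_{i,1}\le\dots\le X_{i,b_i}$ are observed among $n_i$ units, and that $R_{il}$ survivors are removed at the $l$-th failure. Take
\[
X_i=X_{i,1},\qquad V_i=\sum_{l=1}^{b_i}(R_{il}+1)(X_{i,l}-X_{i,1}).
\]
Again $m_i=b_i-1$ and $r_i=n_i$.

\subsection{Record values}
Suppose that the first $b_i\ge2$ upper records from $\Pi_i$ are observed. Let $X_i$ be the first record, and let $V_i$ be the last record minus the first. Then $m_i=b_i-1$ and $r_i=1$.

\section{Conclusions}\label{sec5}

For each of $k$ ordered exponential scale parameters with unknown locations, we have given an explicit estimator that is admissible under a general bowl-shaped loss. It is minimax and dominates the BAEE provided that every left censored population with index at least $j$ has a known lower bound on its location. This holds in particular for nonnegative lifetimes, and no bound is needed for the schemes of Section \ref{sec4}.

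Two questions remain open. First, suppose that such a population has a location that is unbounded below. Theorem \ref{dom} with $d_i\equiv1$ still gives dominating estimators, and $\delta^*$ is still admissible, but we have not found one explicit estimator with both properties; see Remark \ref{need}. Second, we do not claim that $\delta^*$ has uniformly smaller risk than the improved estimators of \cite{bp}. It would be of interest to find explicit admissible estimators that dominate them.

\end{document}
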